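# How many neural codes are convex?

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural code is *convex* if it records the activity patterns of neurons with convex open receptive fields. Half of all codes on $n$ neurons contain the all-ones codeword, and these are always convex. How many other convex codes are there? And how often does a code without local obstructions fail to be convex? We answer both questions with asymptotic formulas. Almost every convex code without the all-ones word has a single minimal non-face and has minimal embedding dimension $n/2+O(1)$. Among codes that have no local obstructions but are not max intersection-complete, almost all are non-convex, and almost all have a simplicial complex built from that of the five-neuron counterexample of Lienkaemper, Shiu and Woodstock. Apart from the value of the dimension, which we also determine, these descriptions persist for random codes of any density $p$ with $n^{60}2^{-n}\le p\le 1/2$. The main tool is a sharp inequality between the number of non-faces of a simplicial complex and its number of mandatory codewords.

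**Keywords:** neural coding, convex codes, mandatory codewords, asymptotic enumeration, embedding dimension

## 1 Introduction

Many neurons, including hippocampal place cells, respond to a roughly convex set of stimuli. One would like to detect this from population activity alone, without knowing the stimuli. There are two standard tests. A code with a local obstruction is not convex, and a code containing all intersections of its maximal codewords is convex.

To interpret these tests, it helps to know how they behave on codes with no geometric origin. How likely is such a code to be convex by accident, and what dimension would it then suggest? How often are both tests inconclusive, and what is the usual answer when they are? Here we settle these questions asymptotically for codes whose codewords are chosen independently.

### 1.1 Convex codes

A *code* on $n$ neurons is a family $\mathcal C$ of subsets of $[n]$, called *codewords*. We always require $\emptyset\in\mathcal C$, so there are $2^{2^n-1}$ codes. Given $U_1,\dots,U_n\subseteq\mathbb R^d$, the *pattern* of a point $x$ is $\{i\mid x\in U_i\}$, and we write $U_\sigma=\bigcap_{i\in\sigma}U_i$. A code is *convex* if it is the set of patterns of some convex open sets. The least possible $d$ is its *minimal embedding dimension* $d(\mathcal C)$. Using closed sets instead defines *closed convex* codes.

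Curto et al. [5] characterized the local obstructions of Giusti and Itskov [6], and counted the non-convex codes on at most four neurons. Lienkaemper, Shiu and Woodstock [10] found the first non-convex code without local obstructions:
$$\mathcal C^\star=\{2345,\,123,\,134,\,145,\,13,\,14,\,23,\,34,\,45,\,3,\,4,\,\emptyset\}.$$
The classification for five neurons was pursued in [7, 10]. For general $n$, there are infinitely many minimally non-convex codes without local obstructions [8], and recognizing convexity is NP-hard [9]. The closest asymptotic result we know of is that of Bukh and Jeffs [2], who count nerves of convex sets in a fixed dimension. We count the codes themselves, with no restriction on dimension.

Our results are stated in Section 1.3 and illustrated in Section 2. Sections 3 and 4 bound the number of mandatory codewords, with a case check deferred to Supplementary Text S1. Section 5 gives a geometric obstruction, and Section 6 carries out the enumeration.

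### 1.2 Preliminaries

**Simplicial complexes.** A complex $\Delta$ on $[n]$ is a nonempty family of subsets closed under inclusion; singletons need not be faces. It is *proper* if $[n]\notin\Delta$. We write $\Delta(\mathcal C)$ for the smallest complex containing $\mathcal C$, $\Delta|_W$ for the restriction to $W$, and
$$\operatorname{Lk}_\sigma(\Delta)=\{\omega\mid \omega\cap\sigma=\emptyset,\ \omega\cup\sigma\in\Delta\}.$$
Homology is reduced, over a fixed field, and a complex is *acyclic* if all of its homology vanishes. The hollow simplex $\partial S$ on a nonempty set $S$ has nonzero homology in degree $|S|-2$. A link has homology in degree $-1$ exactly when it equals $\{\emptyset\}$, that is, when it is the link of a facet.

**Mandatory codewords.** Following [5], let
$$\mathcal C_{\min}(\Delta)=\{\sigma\in\Delta\mid \operatorname{Lk}_\sigma(\Delta)\text{ is not contractible}\}\cup\{\emptyset\},$$
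$$\mathcal M_H(\Delta)=\{\sigma\in\Delta\mid \operatorname{Lk}_\sigma(\Delta)\text{ is not acyclic}\}\subseteq \mathcal C_{\min}(\Delta).$$
Faces in $\mathcal C_{\min}(\Delta)$ are *mandatory*, and the other faces are *optional*. We call $\mathcal C$ *locally good* if $\mathcal C\supseteq\mathcal C_{\min}(\Delta(\mathcal C))$. By [5, Theorem 1.3], this is the same as having no local obstructions. A code is *max $\cap$-complete* if it contains every intersection of its maximal codewords. We use the following facts.

- **(F1)** Convex codes are locally good [5, Lemma 1.2].
- **(F2)** Every element of $\mathcal M_H(\Delta)$ is an intersection of facets [5, Lemma 4.5].
- **(F3)** A max $\cap$-complete code with $k$ maximal codewords is convex and closed convex, with $d(\mathcal C)\le\max\{2,k-1\}$ [4, Theorem 1.2].

**Random codes.** The *random code of density $p$* contains each nonempty subset of $[n]$ independently with probability $p=p(n)$. The case $p=1/2$ is the uniform distribution. Throughout, we assume
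$$n^{60}2^{-n}\le p\le 1/2. \tag{1}$$
We have not optimized the exponent 60. Put
$$\alpha=\log_2\frac1{1-p},\qquad \beta=\log_2\frac1p,\qquad \kappa=\frac12\log_2\frac{2^n\alpha}{\beta}.$$
All asymptotics are for $n\to\infty$.

### 1.3 Summary of main results

The $2^{2^n-2}$ codes containing $[n]$ are all convex [5, Lemma 2.5]. Our first result describes the remaining convex codes.

**Theorem 1.1 (Typical convex codes).** Let $\mathcal C$ be a random code of density $p$ satisfying (1), conditioned to be locally good and to omit $[n]$. With probability tending to 1:

1. $\Delta(\mathcal C)$ has exactly one minimal non-face, whose size $k$ satisfies $|k-\kappa|<1$;
2. $\mathcal C$ is max $\cap$-complete and convex, and $d(\mathcal C)=k-1$.

The same therefore holds if $\mathcal C$ is conditioned to be convex and to omit $[n]$.

Up to $O(\log n)$, this dimension is half the binary logarithm of $p2^n$, the expected size of the unconditioned code.

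**Corollary 1.2.** The number of convex codes on $n$ neurons that omit $[n]$ is asymptotic to
$$\nu_n\binom{n}{\lfloor n/2\rfloor}\,2^{\,2^n-2^{\lfloor n/2\rfloor}-2^{\lceil n/2\rceil}},$$
where $\nu_n=1$ for even $n$ and $\nu_n=2$ for odd $n$. Almost all of them have dimension $\lfloor n/2\rfloor-1$ or $\lceil n/2\rceil-1$.

Next we consider the codes on which both tests are inconclusive. They are governed by one family of complexes.

**Definition 1.3.** Partition $[n]$ into $A$, $B$ and $P=\{v_1,v_2,v_3,v_4\}$, where $A$ and $B$ may be empty. The complex whose minimal non-faces are
$$A\cup\{v_1,v_3\},\qquad A\cup\{v_1,v_4\},\qquad A\cup\{v_2,v_4\}$$
is an *extended path of order $|A|$*.

For $A=B=\emptyset$ this is the path $v_1v_2v_3v_4$. For $|A|=1$ and $B=\emptyset$ it is $\Delta(\mathcal C^\star)$. This is our main result:

**Theorem 1.4 (Typical counterexamples).** Let $\mathcal C$ be a random code of density $p$ satisfying (1), conditioned to be locally good but not max $\cap$-complete. With probability tending to 1:

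1. $\Delta(\mathcal C)$ is an extended path, and $\mathcal C$ is not convex;
2. if $pn\to\infty$, then $\mathcal C$ is not closed convex either;
3. if $p\to0$, there is a set $\tau$ of $n-5$ neurons for which $\{\sigma\setminus\tau\mid\tau\subseteq\sigma\in\mathcal C\}$ is a relabeling of $\mathcal C^\star\setminus\{\emptyset\}$.

The same therefore holds if $\mathcal C$ is conditioned to be locally good and non-convex.

**Corollary 1.5.** The number of non-convex codes on $n$ neurons with no local obstructions is asymptotic to
$$\frac{n!}{2\,(\lfloor n/2\rfloor-2)!\,(\lceil n/2\rceil-2)!}\;2^{\,2^n-2\cdot2^{\lfloor n/2\rfloor}-\frac32\cdot 2^{\lceil n/2\rceil}} .$$
So is the number of locally good codes that are not max $\cap$-complete, and so is the number of locally good codes that are neither convex nor closed convex.

Why should the first counterexample be the typical one? A locally good code must omit every non-face of its complex and include every mandatory codeword, and these two demands trade off against each other. Define
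$$\pi(\Delta)=\frac{2^n-|\Delta|}{2^n},\qquad m(\Delta)=|\mathcal M_H(\Delta)|+1 .$$
Call $\Delta$ *slack* if some intersection of facets has an acyclic link. A locally good code that is not max $\cap$-complete always has a slack complex.

**Theorem 1.6.** If $\Delta$ is slack, then $\pi(\Delta)m(\Delta)\ge3$, with equality exactly for extended paths. Every other slack complex satisfies at least one of the following:

- (a) $\pi(\Delta)m(\Delta)\ge 55/16$;
- (b) $m(\Delta)\ge6\cdot2^a$ and $\pi(\Delta)\ge\frac{17}{16}\,2^{-a-1}$ for some integer $a\ge0$.

By Hochster's formula, $m(\Delta)$ counts the multidegrees in the minimal free resolution of the Stanley–Reisner ring of the Alexander dual [5, Section 5]. The weaker inequality $\pi m\ge1$, valid for all proper complexes, is of a known kind; compare the Betti number bounds of Cao and Lü [3]. Boocher and Seiner [1] proved a related gap theorem for total Betti numbers of monomial ideals that are not complete intersections. Theorem 1.6 instead finds the gap forced by a single facet intersection that is absent from the resolution.

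## 2 Examples

**Example 2.1.** Suppose $\Delta$ has a single minimal non-face $G$, of size $k$. Its facets are the sets $[n]\setminus\{i\}$ with $i\in G$. Their intersections are the sets $[n]\setminus S$ with $\emptyset\ne S\subseteq G$, and the corresponding link is $\partial S$. Hence all these intersections are mandatory, and
$$\pi(\Delta)=2^{-k},\qquad m(\Delta)=2^k.$$
Every locally good code with this complex is max $\cap$-complete, and so is convex. For $k<n$ there are $2^{2^n-2^{n-k}-2^k}$ such codes. This agrees with the 2, 8 and 6 optional codewords listed for L6, L22 and L26 in [5, Table 2].

For $k\ge3$, these codes have $d(\mathcal C)=k-1$. The upper bound is (F3). The lower bound is Helly's theorem, applied to the $k$ sets indexed by $G$.

**Example 2.2.** The complex $\Delta(\mathcal C^\star)$ has minimal non-faces $124$, $125$ and $135$. It has 8 non-faces, and $\mathcal M_H=\mathcal C^\star\setminus\{\emptyset\}$. Thus $\pi m=\frac14\cdot12=3$. It is slack because the face $1=123\cap134\cap145$ has a path as its link.

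The next example shows that slackness is needed in Theorem 1.6.

**Example 2.3.** The complex consisting of three isolated points has $\pi=1/2$ and $m=5$, so $\pi m=5/2$.

## 3 Counting mandatory codewords

We often write $i$ for $\{i\}$, and $q$ for the number of facets of $\Delta$.

### 3.1 Link lemmas

Our first lemma is a version of [5, Lemma 4.4] that keeps track of homological degree.

**Lemma 3.1.** Suppose $\sigma\in\Delta|_W$ and $\widetilde H_j(\operatorname{Lk}_\sigma(\Delta|_W))\ne0$. Then there is a face $\sigma'$ with $\sigma'\cap W=\sigma$ and $\widetilde H_j(\operatorname{Lk}_{\sigma'}(\Delta))\neq0$. In particular, $m(\Delta)\ge m(\Delta|_W)$.

We call $\sigma'$ a *lift* of $\sigma$. It is a facet if and only if $j=-1$.

*Proof.* By induction, we may assume $[n]=W\cup v$ with $v\notin W$. If $\sigma\cup v\notin\Delta$, the link of $\sigma$ is unchanged. Otherwise, $\operatorname{Lk}_\sigma(\Delta)$ is obtained from $\operatorname{Lk}_\sigma(\Delta|_W)$ by attaching a cone along $\operatorname{Lk}_{\sigma\cup v}(\Delta)$. The Mayer–Vietoris sequence
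$$\widetilde H_j(\operatorname{Lk}_{\sigma\cup v}(\Delta))\to\widetilde H_j(\operatorname{Lk}_\sigma(\Delta|_W))\to\widetilde H_j(\operatorname{Lk}_\sigma(\Delta))$$
is exact, so $\sigma$ or $\sigma\cup v$ is a lift. ∎

**Lemma 3.2.** Let $\Delta$ be proper, with $i\in\Delta$ and $[n]\setminus i\in\Delta$. Regard $\Delta_0=\operatorname{Lk}_i(\Delta)$ as a complex on $[n]\setminus i$. Then
$$\pi(\Delta)=\pi(\Delta_0)/2,\qquad m(\Delta)=2m(\Delta_0),$$
and $\Delta$ is slack if and only if $\Delta_0$ is. If $\Delta_0$ is an extended path of order $a$, then $\Delta$ is one of order $a+1$.

*Proof.* The non-faces of $\Delta$ are obtained by adding $i$ to the non-faces of $\Delta_0$. This proves the claims about $\pi$ and extended paths.

Let $\sigma\in\Delta_0$ and $L=\operatorname{Lk}_\sigma(\Delta_0)$. The link of $\sigma\cup i$ in $\Delta$ is $L$. The link of $\sigma$ is the union of a nonempty simplex and a cone, meeting in $L$, so it is homotopy-equivalent to the suspension of $L$. Every remaining face has a nonempty simplex as its link, except for the facet $[n]\setminus i$. Thus $|\mathcal M_H(\Delta)|=2|\mathcal M_H(\Delta_0)|+1$.

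Finally, the intersections of facets of $\Delta$ are $[n]\setminus i$, together with $\sigma$ and $\sigma\cup i$ for each intersection $\sigma$ of facets of $\Delta_0$. The claim about slackness follows. ∎

**Corollary 3.3.** An extended path of order $a$ has $\pi=2^{-a-1}$ and $m=|\mathcal C_{\min}|=6\cdot2^a$. Its nonempty mandatory codewords are the sets other than $[n]$ of the form
$$A'\cup B\cup\eta,\qquad A'\subseteq A,\quad \eta\in\{P,\ v_1v_2,\ v_2v_3,\ v_3v_4,\ v_2,\ v_3\}.$$
The face $A\cup B$ is an intersection of facets with a contractible link.

*Proof.* For $a=0$, the complex is the join of a path with the simplex on $B$, and the claims are immediate. Now add the elements of $A$ one at a time, using the links computed in Lemma 3.2. ∎

### 3.2 Non-faces versus mandatory codewords

**Lemma 3.4.** Suppose $\Delta$ has a minimal non-face $G$ of size $h$. Then $q\ge h$, and $\mathcal M_H(\Delta)$ contains at least $2^h-h-1$ non-facets. Hence
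$$m(\Delta)\ge 2^h+q-h\ge2^h.$$
If $\Delta$ is slack, then $q>h$.

*Proof.* For $\emptyset\neq S\subseteq G$, the link of $G\setminus S$ in $\Delta|_G$ is $\partial S$. Lemma 3.1 gives $2^h-1$ distinct lifts, exactly $h$ of which are facets. If $q=h$, there are at most $2^h-1$ intersections of facets. By (F2) the lifts exhaust them, so $\Delta$ is not slack. ∎

**Proposition 3.5.** If $\Delta$ has at least two minimal non-faces, then $\pi(\Delta)m(\Delta)\ge3/2$.

*Proof.* Let $G$ be a largest minimal non-face, of size $h$, and let $G'$ be another. At least half the supersets of $G'$ do not contain $G$, so $\pi\ge\frac32\,2^{-h}$. Now apply Lemma 3.4. ∎

## 4 Characterizing extended paths

### 4.1 A refined count

Suppose $\Delta$ has no face of size $n-1$. Fix a minimal non-face $G$, of size $h$. For $i\in G$, choose a smallest set $Y_i\subseteq[n]\setminus G$ with $(G\setminus i)\cup Y_i\notin\Delta$. Such a set exists because $[n]\setminus i\notin\Delta$. Put $t_i=|Y_i|\ge1$, and relabel so that
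$$G=\{1,\dots,h\},\qquad t_1\le\dots\le t_h .$$
Let $e=q-\sum_i t_i$.

For $S\subseteq G$, let $\pi_S$ be the proportion of sets $Y\subseteq[n]\setminus G$ for which $(G\setminus S)\cup Y$ is a non-face. Then $2^h\pi=\sum_S\pi_S$. Call a pair $\{i,j\}\subseteq G$ *free* if no facet $F$ has $G\setminus F=\{i,j\}$.

**Lemma 4.1.** In this setting:

1. For each $i$, at least $t_i$ facets $F$ have $G\setminus F=\{i\}$. Hence $e\ge0$, and at most $e$ pairs are not free.
2. $m\ge 2^h+e+\sum_{i=1}^h2^{h-i}(2^{t_i}-2)$.
3. $\pi_\emptyset=1$ and $\pi_i\ge2^{-t_i}$. For a free pair, $\pi_{ij}\ge2^{-|Y_i\cup Y_j|}\ge2^{-t_i-t_j}$.

*Proof.* Take a nonempty $S\subseteq G$ with least element $i$, and a nonempty $R\subseteq Y_i$. For every $j\in S$ we have $t_j\ge t_i$, so the union of $G\setminus j$ with any proper subset of $Y_i$ is a face. In particular,
$$\sigma=(G\setminus S)\cup(Y_i\setminus R)$$
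is a face, and its link $L$ in $\Delta|_{G\cup Y_i}$ satisfies
$$\partial S*\partial R\ \subseteq\ L\ \subseteq\ \partial S*2^R .$$
Here $*$ denotes the join and $2^R$ is the full simplex on $R$.

The complex on the right is a ball of dimension $|S|+|R|-2$, and the complex on the left is its boundary. The only chain in the ball that bounds the fundamental cycle of the boundary uses every top-dimensional face. But $L$ omits the top-dimensional face $(S\setminus i)\cup R$. Therefore $\widetilde H_{|S|+|R|-3}(L)\ne0$.

Lift $\sigma$ using Lemma 3.1. The lift determines $S$ by its intersection with $G$, and then $R$ by its intersection with $Y_i$. We obtain $\sum_i2^{h-i}(2^{t_i}-1)$ distinct elements of $\mathcal M_H$. Those with $|S|=|R|=1$ are facets, which proves (1), and the others are not. Adding the $e$ remaining facets and using $1+\sum_i2^{h-i}=2^h$ gives (2).

The first two claims in (3) are immediate. A facet containing $(G\setminus\{i,j\})\cup Y_i\cup Y_j$ can contain neither $i$ nor $j$. So this set is a non-face when the pair is free. ∎

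When $h\ge3$, these estimates lead to the following bound. The case check is in Supplementary Text S1.

**Lemma 4.2.** If $\Delta$ is slack, has no face of size $n-1$, and has a minimal non-face of size at least 3, then $\pi m\ge55/16$.

### 4.2 Proof of Theorem 1.6

Extended paths have $\pi m=3$ by Corollary 3.3, and each of (a) and (b) implies $\pi m>3$. It remains to show that a slack complex is an extended path or satisfies (a) or (b).

If $[n]\setminus i\in\Delta$, then $i\in\Delta$, since a slack complex has more than one facet. Lemma 3.2 carries each of the three conclusions from $\Delta_0$ to $\Delta$. By induction on $n$, we may therefore assume that $\Delta$ has no face of size $n-1$.

Let $h$ be the largest size of a minimal non-face. If $h=1$, there is only one facet, which is impossible. If $h\ge3$, Lemma 4.2 gives (a). So let $h=2$. We show that $m\ge6$, and that $\pi\ge17/32$ unless $\Delta$ is an extended path. This gives (b) with $a=0$.

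*The bound on $m$.* Lemma 3.4 gives $q\ge3$ and $m\ge q+2$, so we may assume $q=3$. An intersection of facets lying in exactly two facets has a disconnected link. Hence the acyclic link belongs to the intersection of all three. That link is a union of three nonempty simplices with no common vertex. By the Nerve lemma, their nerve is an acyclic graph on three vertices, which is a path. The two edges of this path give two distinct intersections, each lying in exactly two facets. Thus $m\ge1+3+2=6$.

*The bound on $\pi$.* If some minimal non-face is a singleton, it is disjoint from a minimal non-face of size two, and $\pi\ge5/8$.

Otherwise the minimal non-faces are the edges of a graph $\Gamma$, from which we discard isolated vertices. No vertex lies in every edge, since $\Delta$ has no face of size $n-1$. So $\Gamma$ is a triangle or contains two disjoint edges.

If $\Gamma$ is a triangle, or consists of just two disjoint edges, then $\Delta$ is the join of a simplex with three points or with a 4-cycle. Neither is slack. If $\Gamma$ is a path with three edges, then $\Delta$ is an extended path of order 0. In every other case, one of the following holds:

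- $\Gamma$ contains a two-edge path and an edge disjoint from it, so $\pi\ge1-\frac58\cdot\frac34=\frac{17}{32}$;
- $\Gamma$ contains three disjoint edges, so $\pi\ge\frac{37}{64}$;
- $\Gamma$ has four vertices and at least four edges, so $\pi\ge\frac9{16}$. ∎

## 5 A non-local obstruction

We need the following lemma of Lienkaemper, Shiu and Woodstock.

**Lemma 5.1** ([10, Lemma 3.2]). Suppose three convex open sets in $\mathbb R^d$ have all their pairwise intersections equal to the same nonempty set $Z$. Then every line meeting all three sets meets $Z$.

The next lemma adapts the proof that $\mathcal C^\star$ is not convex [10], and Liu's proof that $\mathcal C^\star\cup\{25\}$ is not closed convex [11]. Both proofs need the codeword $1$ to be absent, and in our application the corresponding word is present with probability $p$. We replace that hypothesis by convexity of the union. Labels below are shifted down by one.

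**Lemma 5.2.** Let $V_0,\dots,V_4\subseteq\mathbb R^d$ be convex sets with convex union. Suppose that

- the maximal patterns of points in $V_0$ are $012$, $023$ and $034$;
- the nonempty patterns of points outside $V_0$ are exactly $1234$, $12$, $23$, $34$, $2$, $3$, and possibly $14$.

Then the sets are not all open. If $14$ occurs, they are not all closed.

*Proof.* Suppose they are all open or all closed. In the closed case, intersect them with a closed ball containing a point of each pattern, so that they are compact. Put $Z=V_{1234}$.

The sets $V_0$ and $V_{14}$ are disjoint, so they lie in opposite open half-spaces of some hyperplane $H$. Segments from a point of $Z$ to points of $V_{012}$ and $V_{034}$ cross $H$ at points $x\in V_{12}$ and $y\in V_{34}$.

The segment $[x,y]$ lies in the union and avoids $V_0$ and $V_{14}$. Its patterns are therefore among $12,2,23,3,34$. In particular, $x$ has pattern $12$, $y$ has pattern $34$, and $V_2\cup V_3$ covers the segment. By connectedness, some $r$ strictly between $x$ and $y$ has pattern $23$.

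Any two of $V_{12},V_{23},V_{34}$ intersect exactly in $Z$. The line through $x$ and $y$ meets all three, and it misses $Z$ because it lies in $H$. In the open case, this contradicts Lemma 5.1.

In the closed case, let $u$ have pattern $14$. Since $u\notin H$, the triangle $uxy$ is nondegenerate. Its edge $[u,x]$ lies in $V_1\setminus V_0$, which is covered by $V_2$ and $V_4$. By connectedness, some interior point $z_1$ of this edge lies in $V_{124}=Z$. Likewise, $Z$ meets the interior of the edge $[u,y]$.

Among the points of $Z$ in the triangle, choose $z$ nearest to $H$. By symmetry, we may assume that $z$ lies in the triangle $ury$. Since $z\ne r$, the segment $[z_1,r]\subseteq V_{23}$ strictly separates $x$ from $z$ inside $uxy$. It therefore crosses $[x,z]\subseteq V_{12}$ at a point strictly between $x$ and $z$. This point lies in $Z$ and is nearer to $H$ than $z$, a contradiction. ∎

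## 6 Counting codes

Let
$$T=\sqrt{\alpha\beta2^n}=\alpha2^{n-\kappa}=\beta2^\kappa .$$
Assumption (1) gives $p\le\alpha\le1\le\beta\le n$. Hence $T\ge n^{30}$ and $29\log_2n\le\kappa\le n/2$. Throughout this section, $n$ is large.

The probability that $\mathcal C$ is locally good and has complex $\Delta$ is exactly $2^{-w(\Delta)}$, where
$$w(\Delta)=\alpha2^n\pi(\Delta)+\beta\big(|\mathcal C_{\min}(\Delta)|-1\big).$$
Since $|\mathcal C_{\min}|\ge m-1$, we have
$$w(\Delta)\ \ge\ \alpha2^n\pi+\beta m-2n\ \ge\ 2T\sqrt{\pi m}-2n. \tag{2}$$

### 6.1 Few complexes contribute

There are too many complexes to sum (2) directly. The next lemma discards almost all of them.

**Lemma 6.1.** There is a family $\mathcal S$ of at most $2^{n^{28}}$ complexes such that
$$\Pr[\mathcal C\text{ is locally good and }\Delta(\mathcal C)\notin\mathcal S]\le2^{-6T}.$$

*Proof.* We bound the probabilities of three events.

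First, suppose $\Delta$ has a minimal non-face of size $h\ge\kappa+3$. By Lemma 3.4, it has at least $2^h-h-2\ge7\cdot2^\kappa$ nonempty mandatory non-facets. Given $\Delta(\mathcal C)=\Delta$, these belong to $\mathcal C$ independently with probability $p$. So the probability that $\mathcal C$ is locally good with any such complex is at most $2^{-7T}$.

Second, a fixed set of size at most $\kappa-3$ is a non-face with probability at most $2^{-8T}$. The probability that there is such a non-face is at most $2^{n-8T}$.

Third, fix 64 sets with sizes in $(\kappa-3,\kappa+3)$ and pairwise Hamming distances at least 28. The union of any two has size greater than $\kappa+11$. So the number of sets containing at least one of them is at least
$$\Big(64\cdot2^{-3}-\tbinom{64}{2}2^{-11}\Big)2^{n-\kappa}\ \ge\ 7\cdot2^{n-\kappa}.$$
The probability that there are 64 such non-faces is therefore at most $2^{64n-7T}$.

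Outside these events, choose a maximal collection of minimal non-faces with pairwise distances at least 28. It has at most 63 members, and every minimal non-face lies within distance 27 of one of them. A complex is determined by its minimal non-faces. Hence there are at most $2^{63n}\,2^{63(n+1)^{27}}\le2^{n^{28}}$ possible complexes, and we let $\mathcal S$ consist of these. ∎

It follows that, for every real $x$,
$$\Pr[\mathcal C\text{ is locally good and }w(\Delta(\mathcal C))\ge x]\ \le\ 2^{n^{28}-x}+2^{-6T}. \tag{3}$$
Note that $n^{28}=o(T)$.

### 6.2 Proof of Theorem 1.1 and Corollary 1.2

By Example 2.1, a complex with one minimal non-face, of size $k$, has
$$w=T\,(2^{k-\kappa}+2^{\kappa-k})+O(n).$$
Choosing $|k-\kappa|\le1/2$ shows that the conditioning event has probability at least $2^{-2.2T}$.

If $|k-\kappa|\ge1$, then $w\ge2.4T$. The same bound holds for complexes with several minimal non-faces, by (2) and Proposition 3.5. By (3), all these complexes together have negligible conditional probability. This proves part 1, and part 2 follows from Example 2.1. The last sentence of the theorem follows from (F1).

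For $p=1/2$ we have $\kappa=n/2$, so $k\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$. Summing the count in Example 2.1 over the choices of $G$ gives Corollary 1.2. ∎

### 6.3 Proof of Theorem 1.4 and Corollary 1.5

Let $\mathcal E$ be the event that $\mathcal C$ is locally good but not max $\cap$-complete. For integers $a$, put
$$c_a=\alpha2^{n-a-1}+6\beta2^a,\qquad c^*=\min_a c_a .$$
The two terms of $c_a$ have product $3T^2$, and for some $a$ their ratio lies in $[1/2,2]$. Hence $c^*\le\sqrt{27/2}\,T<3.68\,T$. Also,
$$c_a\le4T\quad\Longrightarrow\quad \kappa-3\le a<\kappa. \tag{4}$$
In particular, extended paths of a minimizing order exist on $[n]$.

By Corollary 3.3, an extended path of order $a$ has $w=c_a-\beta$. Given that $\mathcal C$ is locally good with this complex, the optional word $A\cup B$ is absent with probability at least $1/2$, and then $\mathcal E$ holds. Thus
$$\Pr[\mathcal E]\ge2^{-c^*-1}.$$

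*The complex.* Let $\Delta$ be slack but not an extended path. We claim that
$$w(\Delta)\ge c^*+T/50-2n. \tag{5}$$
In case (a) of Theorem 1.6, this follows from (2), since $2\sqrt{55/16}>3.70$. In case (b), (2) gives
$$w\ge c_a+\tfrac1{16}\alpha2^{n-a-1}-2n.$$
If $c_a>4T$, we are done. Otherwise (4) shows that the middle term exceeds $T/32$. This proves (5).

Extended paths with $c_a\ge c^*+T/50$ also satisfy (5). By (3), conditional on $\mathcal E$ and with probability tending to 1, the complex is an extended path whose order satisfies $c_a<c^*+T/50$. For these orders, $a\ge\kappa-3\to\infty$.

*Non-convexity.* Fix such an extended path, and condition only on $\mathcal C$ being locally good with this complex. The optional words are then independent. Since $\mathcal E$ has conditional probability at least $1/2$, it suffices to prove the remaining claims under this conditioning.

For $i\in A$, let $\tau_i=(A\setminus i)\cup B$. By Corollary 3.3, exactly ten of the sixteen faces $\tau_i\cup\eta$ with $\eta\subseteq P$ are optional, and one of them is $\tau_i$. These groups of ten are disjoint for different $i$. With probability at least $1-(1-2^{-10})^a\to1$, some group is entirely absent.

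Suppose this happens for $i$, and that convex open sets $U_1,\dots,U_n$ realize $\mathcal C$. Set
$$V_0=U_i\cap U_{\tau_i},\qquad V_j=U_{v_j}\cap U_{\tau_i}\quad(1\le j\le4).$$
Because $\tau_i\notin\mathcal C$, their union is the convex set $U_{\tau_i}$. Their patterns are those of Lemma 5.2, which is a contradiction. This proves part 1.

If $pn\to\infty$, then $\kappa\ge n/2-\log_2n$, and so $pa\to\infty$. For each $i$, the word $\tau_i\cup\{v_1,v_4\}$ is the only one present in its group with probability at least $2^{-9}p$. With probability tending to 1, this happens for some $i$. The closed case of Lemma 5.2 then proves part 2.

The only other optional words containing $\tau_i$ are $A\cup B$, $A\cup B\cup v_1$ and $A\cup B\cup v_4$. If $p\to0$, all three are absent with probability tending to 1. Taking $\tau=\tau_i$ for an entirely absent group proves part 3. The last sentence of the theorem follows from (F3).

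*The count.* Let $p=1/2$. Then $c_a=2^{n-a-1}+6\cdot2^a$ is minimized at $a=\lceil n/2\rceil-2$, with
$$c^*=2\cdot2^{\lfloor n/2\rfloor}+\tfrac32\cdot2^{\lceil n/2\rceil}.$$
Every other $c_a$ exceeds $c^*+T/3$, so only this order contributes.

The minimal non-faces of an extended path determine $A$, $B$, and the path up to reversal. There are therefore $n!/(2\,a!\,(n-4-a)!)$ extended paths of order $a$, and for the minimizing order each supports $2^{2^n-c^*}$ locally good codes. We have shown that almost all of these codes are neither convex nor closed convex, and that they include almost all codes in $\mathcal E$. Together with (F3), this proves Corollary 1.5. ∎

Two counting problems remain open. Convex codes that are not max $\cap$-complete are negligible on the scale of Corollary 1.5, but we have not determined their number. Also, our model allows few codewords but does not limit their size, and it would be interesting to describe the typical convex code when only a small fraction of the neurons may fire together.

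## References

1. A. Boocher and J. Seiner. Lower bounds for Betti numbers of monomial ideals. arXiv:1706.09866.
2. B. Bukh and R. A. Jeffs. Enumeration of interval graphs and $d$-representable complexes. arXiv:2203.12063.
3. X. Cao and Z. Lü. Möbius transform, moment-angle complexes and Halperin–Carlsson conjecture. arXiv:0908.3174.
4. J. Cruz, C. Giusti, V. Itskov, and B. Kronholm. On open and closed convex codes. *Discrete Comput. Geom.* 61 (2019), 247–270.
5. C. Curto, E. Gross, J. Jeffries, K. Morrison, M. Omar, Z. Rosen, A. Shiu, and N. Youngs. What makes a neural code convex? *SIAM J. Appl. Algebra Geom.* 1 (2017), 222–238. Numbering follows the December 2016 version of arXiv:1508.00150.
6. C. Giusti and V. Itskov. A no-go theorem for one-layer feedforward networks. *Neural Comput.* 26 (2014), 2527–2540.
7. S. A. Goldrup and K. Phillipson. Classification of open and closed convex codes on five neurons. *Adv. Appl. Math.* 112 (2020), 101948.
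8. R. A. Jeffs. Sunflowers of convex open sets. *Adv. Appl. Math.* 111 (2019).
9. A. Kunin, C. Lienkaemper, and Z. Rosen. Oriented matroids and combinatorial neural codes. arXiv:2002.03542.
10. C. Lienkaemper, A. Shiu, and Z. Woodstock. Obstructions to convexity in neural codes. *Adv. Appl. Math.* 85 (2017), 31–59.
11. W. Liu. Sharp threshold for non-monotonicity of closed convexity and locally good non-convex neural codes. arXiv:2612.03391.

## 7 Supplementary Text

### S1 Proof of Lemma 4.2

We use the notation of Section 4.1, with $h\ge3$. Lemma 4.1 gives
$$\pi m\ \ge\ \Big(1+\sum_i2^{-t_i}\Big)\Big(1+\sum_i2^{-i}(2^{t_i}-2)\Big).$$
Let $s$ be the number of indices with $t_i=1$, and put $g(s)=(1+s/2)(1+3\cdot2^{-s})$. The values of $g$ at $0,1,2,3,4$ are $4,\frac{15}4,\frac72,\frac{55}{16},\frac{57}{16}$, and $g(s)>\frac72$ for $s\ge5$. This settles three cases:

- If $t_{s+1}\ge3$, then $\pi m\ge g(s)$.
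- If $t_{s+1}=t_{s+2}=2$, then $\pi m\ge g(s+1)$.
- If $t_{s+1}=2$ and $t_{s+2}\ge3$, then $\pi m\ge(\frac54+\frac s2)(1+\frac52\,2^{-s})$. The least value of this expression is $\frac{231}{64}>\frac{55}{16}$, at $s=3$.

We are left with $(t_1,\dots,t_h)=(1,\dots,1,1+\varepsilon)$, where $\varepsilon\in\{0,1\}$. Now Lemma 4.1 gives
$$m\ge2^h+2\varepsilon+e,\qquad 2^h\pi\ge1+\frac h2-\frac\varepsilon4+\sum_{\{i,j\}\text{ free}}2^{-t_i-t_j},$$
and at most $e$ pairs are not free. Since $\Delta$ is slack, Lemma 3.4 gives $e+\varepsilon=q-h\ge1$.

If $h\ge6$, or if $h=5$ and $\varepsilon=0$, then $\pi m\ge2^h\pi\ge7/2$. The table covers all the other cases but one. In each row, the product of the last two entries is at least $\frac{55}{16}\,2^h$.

| $h$ | $\varepsilon$ | $e$ | lower bound on $2^h\pi$ | lower bound on $m$ |
|---|---|---|---|---|
| 5 | 1 | any | 13/4 | 34 |
| 4 | 0 | $\le2$ | 4 | 16 |
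| 4 | 0 | $\ge3$ | 3 | 19 |
| 4 | 1 | $\le1$ | 27/8 | 18 |
| 4 | 1 | $\ge2$ | 11/4 | 20 |
| 3 | 1 | 0 | 11/4 | 10 |
| 3 | 1 | 1 | 5/2 | 11 |
| 3 | 1 | 2 | 19/8 | 12 |
| 3 | 1 | $\ge3$ | 9/4 | 13 |
| 3 | 0 | 2 | 11/4 | 10 |
| 3 | 0 | $\ge3$ | 5/2 | 11 |

The last case is $h=3$, $\varepsilon=0$, $e=1$. Here $q=4$, $m\ge9$ and $8\pi\ge3$. It is enough to show that $8\pi\ge25/8$ or that $m\ge10$.

If all three pairs are free, then $8\pi\ge13/4$. Otherwise, after relabeling, the four facets are $F_1,F_2,F_3,E$, with $G\setminus F_i=\{i\}$ and $G\setminus E=\{1,2\}$. Write $Y_i=\{y_i\}$. The estimate $8\pi\ge3$ used only $\pi_\emptyset=1$, $\pi_i\ge1/2$ and $\pi_{13},\pi_{23}\ge1/4$. It improves by at least $1/8$ in each of the following situations:

- $E$ omits a vertex $y\notin G$. Then $\{3,y_1,y_2,y\}$ is a non-face, so $\pi_{12}\ge1/8$.
- Some $F_i$ omits two vertices outside $G$. Then $\pi_i\ge3/4$, because $F_i$ is the only facet containing $G\setminus i$.
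- $y_3=y_i$ for $i=1$ or $i=2$. Then $\pi_{i3}\ge1/2$.

If none of these occurs, the complements of the facets are
$$\{1,y_1\},\quad\{2,y_2\},\quad\{3,y_3\},\quad\{1,2\},$$
with $y_3\notin\{y_1,y_2\}$. Let $\Delta'=\Delta|_{[n]\setminus y_3}$. It has a facet that omits only the vertex 3 from its ground set. The link of 3 in $\Delta'$ has three facets and has $\{1,2\}$ as a minimal non-face. By Lemmas 3.1, 3.2 and 3.4,
$$m(\Delta)\ge m(\Delta')=2\,m(\operatorname{Lk}_3(\Delta'))\ge10 .$$
This completes the proof. ∎
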